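# Event-Triggered Payoff Perturbation for Last-Iterate Convergence in Games without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that players do not need a common clock to approach a Nash equilibrium of a monotone game at the optimal speed. Each player observes only her own gradient, and an adversary places her updates between 1 and $B$ time units apart. Classical guarantees for such schedules rely on diagonal dominance or on a potential. We propose Gradient Ascent with Triggered Payoff Perturbation, in which a player re-initializes her anchoring strategy when her gradient changes. For any number of players and any finite $B$, the profile played at time $t$ has gap $\tilde{\mathcal O}(1/t)$ in every smooth monotone game. Up to logarithms, this dependence on $t$ is optimal even for synchronized players. With noisy gradients of bounded variance, the rate is $\tilde{\mathcal O}(1/t^{1/5})$.

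## 1 Introduction

This study concerns learning in monotone games by players who do not move in lockstep. The class contains concave-convex games, zero-sum polymatrix games, and Cournot competition with linear prices. The goal is *last-iterate convergence*: the strategies actually played should approach equilibrium.

For synchronized players with exact gradients, the optimal rate is $\Theta(1/t)$ (Ouyang & Xu, 2021; Yoon & Ryu, 2021; Cai & Zheng, 2023). Abe et al. (2025) attain it up to a logarithm with Gradient Ascent with Boosting Payoff Perturbation (GABP). Their method penalizes the distance from an anchoring strategy, which all players re-initialize together at fixed intervals. It also achieves $\tilde{\mathcal O}(1/T^{1/7})$ at the horizon $T$ under noise.

These guarantees presume common rounds, which independent players may not have. Even a small drift between clocks can make gradient dynamics spiral away from equilibrium (Example 2.2). The theory of adversarial schedules therefore assumes a potential or some form of diagonal dominance (Bertsekas & Tsitsiklis, 1989; Scutari et al., 2014; Wang et al., 2025). Both assumptions exclude matching pennies.

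Payoff perturbation suggests a way past this obstacle. The analysis of GABP permits any perturbation strength, and a strongly perturbed game is diagonally dominant. Hence only the re-initialization of the anchors needs coordination. We let the game provide it: a player re-initializes when she sees her gradient change. Some players will miss a given event, but their gradients have then barely changed, so a potential built from residuals barely notices their absence.

We make three contributions. First, we introduce *Gradient Ascent with Triggered Payoff Perturbation* (GATP), which uses no messages, no observations of other players, and no horizon. Second, we prove an $\mathcal O(\ln t/t)$ rate at every time $t$, under every schedule of bounded drift. The constant is exponential in the number $N$ of players. A randomized version has a constant polynomial in $N$ and $B$, and a further version does not need to know $B$. Third, we obtain an $\tilde{\mathcal O}(1/t^{1/5})$ rate with noisy feedback and $\mathcal O((\ln T)^2)$ individual dynamic regret with full feedback. We know of no published last-iterate rate that covers all smooth monotone games in this model.

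## 2 Preliminaries

**Monotone games.** Player $i\in[N]$ has a compact convex strategy set $\mathcal X_i\subset\mathbb R^{d_i}$ and a differentiable payoff $v_i$ on $\mathcal X=\prod_i\mathcal X_i$. Write $V_i=\nabla_{\pi_i}v_i$ and $V=(V_i)_{i\in[N]}$. The game is *smooth and monotone* if, for all $\pi,\pi'\in\mathcal X$,

$$\langle V(\pi)-V(\pi'),\pi-\pi'\rangle\le0,\qquad \|V(\pi)-V(\pi')\|\le L\|\pi-\pi'\|.\tag{1}$$

Norms are Euclidean, and $\Pi_{\mathcal Y}$ is the projection onto $\mathcal Y$. Let $D>0$ bound the diameter of $\mathcal X$, and let $G=\max_{\pi\in\mathcal X}\|V(\pi)\|$.

**Nash equilibrium and gap function.** Let $\mathcal N_i(\pi_i)$ be the normal cone of $\mathcal X_i$ at $\pi_i$, and let $\mathcal N(\pi)=\prod_i\mathcal N_i(\pi_i)$. The *gap function* and the *tangent residual* are

$$\mathrm{GAP}(\pi)=\max_{x\in\mathcal X}\langle V(\pi),x-\pi\rangle,\qquad r^{\tan}(\pi)=\min_{\nu\in\mathcal N(\pi)}\|V(\pi)-\nu\|.$$

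Both vanish exactly at Nash equilibria, and $r^{\tan}\le G$.

**Lemma 2.1** (Cai et al., 2022, Lemma 2). *For every $\pi\in\mathcal X$, $\mathrm{GAP}(\pi)\le D\,r^{\tan}(\pi)$.*

**Problem setting.** Time is continuous. A *schedule with drift $B$*, for an integer $B\ge1$, gives each player activation times $t_i^1<t_i^2<\cdots$ with

$$1\le t_i^n-t_i^{n-1}\le B,\qquad t_i^0=0.$$

At time $t_i^n$, player $i$ receives $V_i(\pi(s))+\xi_i^n$, where the schedule also chooses the sampling time $s\in[t_i^{n-1},t_i^n)$. She may then change her strategy. The profile $\pi(t)$ is piecewise constant and right-continuous. In the *full feedback* setting $\xi_i^n=0$, and in the *noisy feedback* setting it is random.

A player knows her own count $n$, but not the time $t_i^n$. Unless stated otherwise, she also knows $N,B,L,D$. The schedule may depend on the game and the algorithm, but is fixed before any randomness is drawn. This is the timing model of Attiya et al. (1994). It includes discrete-time schedules in which everyone moves at least once every $B$ rounds, and $B=1$ recovers synchronous play.

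**Example 2.2** (Drift destabilizes gradient flow). Let $v_1=-v_2=\pi_1\pi_2$. Gradient flow with speeds $a_1,a_2$ is $\dot\pi_1=a_1\pi_2$, $\dot\pi_2=-a_2\pi_1$. While the speeds are constant, it conserves $a_2\pi_1^2+a_1\pi_2^2$. With speeds $(1,1/B)$ it therefore carries $(0,y)$ to $(\sqrt B\,y,0)$. If the speeds are exchanged at each axis, the distance to equilibrium grows by a factor $\sqrt B$ per quarter turn until a constraint binds.

**Payoff-perturbed learning algorithms.** We use perturbed payoffs of the form

$$v_i(\pi)-\langle b_i,\pi_i\rangle-\frac{\mu_i}{2}\|\pi_i-\sigma_i\|^2,$$

with an *anchor* $\sigma_i$, a *strength* $\mu_i$, and an *offset* $b_i$. In GABP the strength is a common constant, and the offset attached to the $k$-th anchor is the boosting term $\mu(\sigma_i^k-\sigma_i^1)/(k+1)$. Given an estimate $g$ of $V_i$, a projected gradient step on the perturbed payoff with learning rate $1/\mu_i$ is

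$$\pi_i\leftarrow\Pi_{\mathcal X_i}\Big(\sigma_i+\frac{g-b_i}{\mu_i}\Big).\tag{2}$$

## 3 Gradient ascent with triggered payoff perturbation

GATP runs in epochs, and each player takes one *turn* as leader in each epoch. The leader re-initializes her anchor periodically, and we say that she *fires*. Any other player re-initializes only when *triggered* by a change in her gradient. After each re-initialization a player performs $W$ updates (2) and then stops.

**Epochs and steps.** Epoch $k\ge1$ has a scale $T=T_k=q^k$ and a batch size $m=m_k$, which is nondecreasing in $k$. A player's *step* $\tau$ consists of her activations $m(\tau-1)+1,\dots,m\tau$. At the last of these she forms a *reading* $g$ from their feedback and acts. With full feedback, $m=1$ and the reading is the feedback itself.

Epoch $k$ uses the steps $BT+1,\dots,qT$, so different epochs use disjoint activations. At all other activations the player keeps her strategy.

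**Calendars.** A calendar specifies $q$, a spacing factor $a_k$, and the step $s_i$ at which player $i$ starts her turn.

| Calendar | $q$ | $a_k$ | $s_i$ |
|---|---|---|---|
| Ordered | $(3B)^{N+2}$ | $1$ | $(3B)^{i+1}T$ |
| Random | $5B^3$ | $3N^2k^2/\delta$ | uniform on $\{2B^2T+1,\dots,3B^2T\}$ |

In the random calendar, $\delta\in(0,1)$ is a confidence parameter. The draws are private and independent, and the players need no identities.

**Parameters.** Set $\mu=12\sqrt N L$ and $K=2q$. In epoch $k$, set

$$\zeta=\frac{LD}{T^2},\qquad H=\Big\lceil\log_2\frac{\mu D}{\zeta}\Big\rceil,\qquad W=2NB(H+1)+1,$$

$$P=3BW,\qquad M=\Big\lfloor\frac{T}{a_kP}\Big\rfloor,\qquad \lambda=\frac{K^2\mu}{M}.$$

The epoch is skipped if $M=0$.

**Algorithm 1: One epoch of GATP for player $i$.** For $\tau=BT+1,\dots,qT$:

1. Form the reading $g$.
2. If $\tau=BT+1$, set $b_i\leftarrow g-\Pi_{\mathcal N_i(\pi_i)}(g)$, $\mu_i\leftarrow\mu$, $w\leftarrow0$, and $g^{\rm old}\leftarrow g$.
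3. *(Start of turn.)* If $\tau=s_i$, set $b_i\leftarrow0$ and $\mu_i\leftarrow\mu+M\lambda$.
4. *(Boost.)* If $\tau\in\{s_i+P,s_i+2P,\dots,s_i+MP\}$, set $b_i\leftarrow b_i+\lambda(\pi_i-\sigma_i)$ and $\mu_i\leftarrow\mu_i-\lambda$.
5. *(Fire or trigger.)* If $\tau\in\{s_i,s_i+P,\dots,s_i+(M-1)P\}$, or if $w=0$ and $\|g-g^{\rm old}\|>3\zeta$, set $\sigma_i\leftarrow\pi_i$ and $w\leftarrow W$.
6. If $w>0$, apply (2) and set $w\leftarrow w-1$.
7. Set $g^{\rm old}\leftarrow g$.

The offset in line 2 cancels the player's current residual. Before her turn, she therefore only counteracts disturbances caused by others. During her turn, her offset is $\lambda$ times her displacement since the turn began, which is a version of the boosting term of GABP. Meanwhile her strength falls from $(K^2+1)\mu$ to $\mu$.

## 4 Last-iterate convergence rates

All results concern an arbitrary smooth monotone game, initial profile, and schedule with drift $B$. We write $c$ for an absolute constant.

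### 4.1 Full feedback setting

**Theorem 4.1.** *Suppose that all players run GATP with full feedback.*

*(a) With the ordered calendar, for all $t\ge2$,*

$$\mathrm{GAP}(\pi(t))\le D\,r^{\tan}(\pi(t))\le(2B)^{cN}D(LD+G)\,\frac{\ln t}{t}.$$

*(b) With the random calendar, with probability at least $1-\delta$, simultaneously for all $t\ge2$,*

$$\mathrm{GAP}(\pi(t))\le D\,r^{\tan}(\pi(t))\le c\,N^{7/2}B^{15}D(LD+G)\,\frac{\ln^3(Nt)}{\delta\,t}.$$

Part (a) has the same order in time as the synchronous guarantee of GABP. Synchronous play is an admissible schedule, so the $\Omega(1/t)$ lower bound of Ouyang & Xu (2021) for deterministic first-order methods applies. Thus, for a fixed number of players, no finite drift changes the optimal dimension-free exponent.

The drift need not be known in advance.

**Corollary 4.2.** *In epoch $k$ of the ordered calendar, replace $B$ by $B_k=\lceil\ln(k+1)\rceil$ and $q$ by $q_k=(3B_k)^{N+2}$, with $T_1=q_1$ and $T_{k+1}=q_kT_k$. With full feedback and any schedule of finite drift, $\mathrm{GAP}(\pi(t))\le(\ln t)^{1+o(1)}/t$ as $t\to\infty$.*

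### 4.2 Noisy feedback setting

**Assumption 4.3.** Conditionally on all feedback received before time $t_i^n$, the noise $\xi_i^n$ has mean zero and expected squared norm at most $C^2$, where $C>0$.

Given $\delta\in(0,1)$, let a step of epoch $k$ consist of $\ell_k$ consecutive groups of $\lceil144C^2/\zeta^2\rceil$ activations, where $\ell_k=\lceil\log_2(N2^kq^{k+1}/\delta)\rceil$. The player averages the feedback within each group. Around each average she takes the smallest ball containing more than half of the averages. Her reading is the center of the smallest of these balls. This estimator is due to Nemirovski & Yudin (1983).

**Theorem 4.4.** *Under Assumption 4.3, suppose that all players run GATP with these readings and the ordered calendar. With probability at least $1-\delta$, simultaneously for all $t\ge2$,*

$$\mathrm{GAP}(\pi(t))\le D\,r^{\tan}(\pi(t))=\mathcal O\Big(\ln t\cdot\Big(\frac{\ln(t/\delta)}{t}\Big)^{1/5}\Big).$$

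*The hidden constant depends only on $N,B,L,D,G,C$.*

The exponent improves on the $1/7$ that GABP achieves with a common clock. It falls short of the synchronous anytime exponent $1/4$ of Kim & Alacaoglu (2026).

### 4.3 Proof sketch of Theorems 4.1 and 4.4

Appendices A and B contain the full proofs. Here we ignore errors of order $\zeta$. Let $\nu_j\in\mathcal N_j(\pi_j)$ be the normal vector produced by player $j$'s latest projection. Our potential is

$$\Phi=\Big(\sum_{j}\frac{\mu}{\mu_j}\|u_j\|^2\Big)^{1/2},\qquad u_j=V_j(\pi)-\nu_j-b_j.\tag{3}$$

**(1) Each firing produces one joint proximal step.** A firing may trigger some players, who may trigger others. This *cascade* dies out before anyone can re-initialize twice. Each participant ends with $u_j=\mu_j\Delta_j$, where $\Delta_j$ is her displacement. The other players keep their strategies and their gradients.

**(2) Cascades and boosts do not increase the potential.** Monotonicity controls the sum of the participants' terms in (3), and the other terms do not change. This holds however the set of participants varies between cascades. A boost then lowers the leader's term from $\mu\mu_i\|\Delta_i\|^2$ to $\mu(\mu_i-\lambda)\|\Delta_i\|^2$.

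**(3) Starting a turn is cheap.** An epoch begins with $\Phi=0$ and some tangent residual $R$. A leader's residual enters the potential while her strength is large. All $N$ turns together therefore raise $\Phi$ to at most $R/K$.

**(4) Combining the steps.** When the epoch ends, all strengths equal $\mu$ and $\|b\|\le\lambda D$. The new residual is at most $R/K+\lambda D$. Since $K=2q$, the first term shrinks faster than the epochs grow, while the second is $\tilde{\mathcal O}(1/T_k)$. The epoch takes time $\mathcal O(T_k)$ with full feedback and $\tilde{\mathcal O}(T_k^5)$ with noise.

## 5 Individual regret bound

Since payoffs accrue in real time, we define

$$\mathrm{DynamicReg}_i(T)=\int_0^T\Big(\max_{x\in\mathcal X_i}v_i(x,\pi_{-i}(t))-v_i(\pi(t))\Big)\,dt.$$

This quantity also bounds the regret against any fixed strategy.

**Theorem 5.1.** *In the setting of Theorem 4.1(a), $\mathrm{DynamicReg}_i(T)=\mathcal O((\ln T)^2)$ for every player $i$ and every $T\ge2$.*

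This is the order that Abe et al. (2025) obtain in synchronous self-play. Appendix C gives the proof.

## 6 Related literature

Re-initialized anchors appear in Perolat et al. (2021) and Abe et al. (2024, 2025). They are closely related to the proximal point method (Rockafellar, 1976), and the pull toward an initial point goes back to Halpern (1967). GATP takes the form of its perturbation from Abe et al. (2025). It differs in its triggered re-initialization, its residual-cancelling offsets, and the decreasing strength of its leader.

Asynchronous convergence of maximum-norm contractions is classical (Chazan & Miranker, 1969; Bertsekas & Tsitsiklis, 1989), and we use that argument inside each cascade. The closest algorithm is the proximal decomposition of Scutari et al. (2014). It solves each regularized game asynchronously, but the players coordinate the changes of the proximal center. Wang et al. (2025) study partially asynchronous gradient play and obtain convergence under a quasidominance condition.

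Other results assume random activations or potential games (Cenedese et al., 2019; Lei & Shanbhag, 2017). Work on delayed feedback allows stale information within a shared sequence of rounds (Ao et al., 2022; Adibi et al., 2023; Esposito et al., 2026).

Several of our devices have counterparts in distributed computing and control. These include event-triggered updates (Tabuada, 2007), synchronization by pulses (Mirollo & Strogatz, 1990), random access (Abramson, 1970), and growing guesses for an unknown timing bound (Dwork et al., 1988). Network synchronizers (Awerbuch, 1985) use messages over fixed links. In our setting the influence between two players can be one-directional, and it can appear or vanish as the profile moves.

## 7 Conclusion

GATP attains an $\tilde{\mathcal O}(1/t)$ last-iterate rate in all smooth monotone games under adversarial clock drift of any finite size. Our constants are large, and the guarantees concern self-play only. It remains open whether a deterministic rule can attain this rate with a constant polynomial in $N$, and what the optimal exponent is under both drift and noise.

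## A Proofs for Theorem 4.1

Call player $j$'s reading $g$ at step $\tau$ *accurate* if, for every vector $z$,

$$\|g-z\|\le3\max_s\|V_j(\pi(s))-z\|+\zeta,\tag{4}$$

where $s$ ranges over $[t_j^{m(\tau-1)},t_j^{m\tau})$. With full feedback, every reading is accurate. If the profile equals $x$ throughout that interval, (4) gives $\|g-V_j(x)\|\le\zeta$.

Player $i$'s turn occupies the closed time interval from her step $s_i$ to her step $s_i+MP$. Call an epoch *good* if it is skipped, or if its readings are accurate and its turns are pairwise disjoint. Let $n_k=m_kT_k$ and $R_k=r^{\tan}(\pi(Bn_k))$.

### A.1 Proof of Theorem 4.1

The following lemma makes no assumption about other epochs.

**Lemma A.1.** *If epoch $k$ is good and $M\ge1$, then $R_{k+1}\le R_k/K+2\lambda D$. Moreover, $r^{\tan}(\pi(t))\le5R_k+4\lambda D$ for all $t\in[Bn_k,Bn_{k+1}]$.*

Let $A=8K^2\mu D+G$, and write $P_k$ for the value of $P$ in epoch $k$. If $M\ge1$, then $M\ge T_k/(2a_kP_k)$, so $4\lambda D\le Aa_kP_k/T_k$. If $M=0$, then $r^{\tan}\le G\le Aa_kP_k/T_k$. In both cases a good epoch satisfies

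$$T_{k+1}R_{k+1}\le\tfrac12T_kR_k+qAa_kP_k,\qquad r^{\tan}(\pi(t))\le5R_k+\frac{Aa_kP_k}{T_k}\tag{5}$$

for $t\in[Bn_k,Bn_{k+1}]$.

Suppose that all epochs are good. Since $T_1R_1\le qG$ and $a_kP_k$ is nondecreasing, induction gives $T_kR_k\le2qAa_kP_k$. Hence

$$r^{\tan}(\pi(t))\le\frac{11qAa_kP_k}{T_k}\qquad\text{for }t\in[Bn_k,Bn_{k+1}].\tag{6}$$

With full feedback, such $t$ satisfy $T_k\le t\le BqT_k$ and $k\le\ln t$. Also $P_k=\mathcal O(NB^2\ln(Nt))$. Thus (6) is at most an absolute constant times

$$q^4N^{3/2}B^3(LD+G)\,a_k\,\frac{\ln(Nt)}{t}.$$

Substituting $q$ and $a_k$ and applying Lemma 2.1 gives both claimed bounds. For $2\le t\le Bq$, they follow from $r^{\tan}\le G$.

It remains to check that the turns are disjoint. Measure time in units of $m$. Then step $\tau$ occurs in $[\tau,B\tau]$, and consecutive steps are between 1 and $B$ apart.

In the ordered calendar, $MP\le T\le s_i$. Turn $i$ therefore lies in $[s_i,2Bs_i]$, and these intervals are disjoint because $s_{i+1}=3Bs_i$.

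In the random calendar, two turns can meet only if their starting times differ by at most $BMP$. Given $s_j$, this happens for at most $2BMP+1$ of the $B^2T$ values of $s_i$, so it has probability at most $3/a_k$. Summing over pairs and epochs, the probability of any overlap is at most $\sum_k\delta/(2k^2)<\delta$. ∎

### A.2 Proof of Lemma A.1

In Sections A.2–A.4, time is measured in units of $m$. Moves of earlier epochs occur by time $BT$, and moves of later epochs occur after the interval covered by the lemma. In both calendars, every turn lies in $(2B^2T,qT)$. Throughout that range, every player has completed step $BT+1$ and has not yet completed step $qT$.

Say that the players are *at rest* at time $t$ if all counters $w$ are zero just before $t$ and the profile is constant on $[t-2B,t)$. Two accurate readings of a constant profile differ by at most $2\zeta$. Hence nobody moves before the first firing, and the players are at rest when it occurs.

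Put $\varepsilon=4W\zeta$. Consecutive firings are at least $P$ time units apart, because the turns are disjoint. The next lemma therefore applies to each of the $NM$ firings, by induction.

**Lemma A.2.** *Suppose that player $i$ fires at time $t_0$, with the players at rest at profile $x$. There is a set $S\ni i$ such that, until the next firing or the end of the epoch, players in $S$ re-initialize exactly once and the others never do. From time $t_0+P$ until then, the players are at rest at a profile $x'$. If $g_j$ is the reading used in player $j$'s last update, then*

$$\|g_j-V_j(x')\|\le\varepsilon\quad(j\in S),\qquad\|V_j(x')-V_j(x)\|\le\varepsilon\quad(j\notin S).$$

We now define the normal vectors in (3). At line 2, set $\nu_j=g-b_j$. After each update (2), set

$$\nu_j=g-b_j-\mu_j(\pi_j-\sigma_j).\tag{7}$$

In both cases $\nu_j\in\mathcal N_j(\pi_j)$. Note that $\mu\le\mu_j\le(K^2+1)\mu$ at all times.

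**Lemma A.3.** *A cascade and the boost that follows it increase $\Phi$ by at most $2\sqrt N\varepsilon$. During the cascade,*

$$r^{\tan}(\pi(t))\le\|b\|+2\|u\|+3\sqrt N\zeta,$$

*where $b$ and $u$ are taken just before its first update.*

Let $b^0$ collect the offsets chosen in line 2. Since $\|b_j^0\|$ is the distance from the reading to the normal cone, $\|b^0\|\le R_k+\sqrt N\zeta$. Before the first turn, $\Phi\le\sqrt N\zeta$.

At the start of turn $i$, line 3 replaces the term $\|u_i\|^2$ in $\Phi^2$ by

$$\frac{\|u_i+b_i^0\|^2}{K^2+1}\le\|u_i\|^2+\frac{\|b_i^0\|^2}{K^2},$$

where we used the Cauchy–Schwarz inequality. We combine these increments with those of Lemma A.3 through the inequality

$$\sqrt{(\alpha+\beta)^2+\gamma^2}\le\sqrt{\alpha^2+\gamma^2}+\beta\qquad(\alpha,\beta,\gamma\ge0).\tag{8}$$

Before every cascade, and at the end of the epoch, this yields

$$\Phi\le\frac{\|b^0\|}{K}+\sqrt N\zeta+2N^{3/2}M\varepsilon\le\frac{R_k}{K}+10N^{3/2}MW\zeta\le\frac{R_k}{K}+\frac{\lambda D}{K^2}.\tag{9}$$

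The last step uses $\zeta\le LD/(3MW)^2$, $W\ge N$, and $\lambda/K^2=\mu/M$.

Once turn $j$ has started, the boosts telescope, so $b_j$ is $\lambda$ times a difference of two points of $\mathcal X_j$. At the end of the epoch we thus have $\|b\|\le\lambda D$, and every $\mu_j$ equals $\mu$. Therefore

$$R_{k+1}\le\|u+b\|\le\Phi+\lambda D\le R_k/K+2\lambda D.$$

Before any cascade, $\|b\|\le\|b^0\|+\lambda D$, and (9) gives $\|u\|\le2K\Phi\le2R_k+\lambda D$. By Lemma A.3, the tangent residual during the cascade is at most $5R_k+3\lambda D+4\sqrt N\zeta\le5R_k+4\lambda D$. Outside cascades the profile does not change. ∎

### A.3 Proof of Lemma A.2

Let $\Lambda=2B(H+1)$, so that $W=N\Lambda+1$.

**A pause occurs.** No player re-initializes twice in $[t_0,t_0+N\Lambda]$, because she cannot be triggered during her $W$ updates and there is no other firing. This interval thus contains at most $N$ re-initializations. Consequently, one of them occurs at a time $t_1\le t_0+(N-1)\Lambda$ and is followed by none in $(t_1,t_1+\Lambda]$.

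Let $S$ be the set of players who re-initialize in $[t_0,t_1]$. Each $j\in S$ has $\sigma_j=x_j$. Her last update occurs no earlier than $t_0+W-1\ge t_1+\Lambda$.

**The profile settles during the pause.** Write $|y|_\infty=\max_j\|y_j\|$. Hold $y_j=x_j$ for $j\notin S$, and consider the map

$$y_j\mapsto\Pi_{\mathcal X_j}\big(x_j+(V_j(y)-b_j)/\mu_j\big)\qquad(j\in S).$$

Its Lipschitz constant in $|\cdot|_\infty$ is at most $\sqrt NL/\mu=1/12$, so it has a fixed point $x^S$. If $|\pi(s)-x^S|_\infty\le\rho$ throughout the interval of a reading, then (4) gives

$$\|g-V_j(x^S)\|\le\mu\rho/4+\zeta.\tag{10}$$

An update that uses this reading lands within $\rho/4+\zeta/\mu$ of $x_j^S$.

Let $\rho_h=\max\{2^{-h}D,2\zeta/\mu\}$, and note that $\rho_h/4+\zeta/\mu\le\rho_{h+1}$. We claim that for $0\le h\le H$,

$$|\pi(t)-x^S|_\infty\le\rho_h$$

from time $t_1+2Bh$ until the next re-initialization. This is clear for $h=0$. Suppose that it holds for some $h<H$. Then every update from time $t_1+2Bh+B$ onward lands within $\rho_{h+1}$ of $x_j^S$. Each player in $S$ makes such an update by time $t_1+2B(h+1)$, which proves the claim.

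**Nobody else is triggered.** We have $\rho_H=2\zeta/\mu$. By (10), every reading formed from time $t_1+\Lambda-B$ onward, up to and including the time of the next re-initialization, is within $3\zeta/2$ of $V_j(x^S)$. At a step after time $t_1+\Lambda$, the current and previous readings therefore differ by at most $3\zeta$. So the next re-initialization cannot be a trigger.

All updates finish by time $t_1+B(W-1)\le t_0+P-2B$. Hence the players are at rest from time $t_0+P$.

**Error bounds.** The final profile satisfies $\|V_j(x')-V_j(x^S)\|\le\sqrt NL\rho_H=\zeta/6$. Readings formed from time $t_0+N\Lambda$ until the next firing are thus within $2\zeta$ of $V_j(x')$. This covers the last update of every $j\in S$.

For $j\notin S$, compare her last reading at or before $t_0$ with her first reading at or after $t_0+N\Lambda$. The former is within $\zeta$ of $V_j(x)$, and the latter is within $2\zeta$ of $V_j(x')$. They are at most $W$ steps apart, and she is never triggered. Hence $\|V_j(x')-V_j(x)\|\le3W\zeta+3\zeta\le\varepsilon$. ∎

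### A.4 Proof of Lemma A.3

**The potential.** Primes denote values after the cascade and before the boost. Let $\Delta=x'-x$, which vanishes outside $S$. Define $\tilde u_j=\mu_j\Delta_j$ for $j\in S$ and $\tilde u_j=u_j$ otherwise. By (7) and Lemma A.2, $u_j'=\tilde u_j+e_j$ with $\|e_j\|\le\varepsilon$ for all $j$.

The offsets are constant during the cascade. By (1) and the monotonicity of the normal cone, $\langle u'-u,\Delta\rangle\le0$. Equivalently,

$$\sum_{j\in S}\mu_j\|\Delta_j\|^2\le\sum_{j\in S}\langle u_j-e_j,\Delta_j\rangle.$$

The Cauchy–Schwarz and triangle inequalities then give

$$\Big(\sum_{j\in S}\frac{\mu}{\mu_j}\|\tilde u_j\|^2\Big)^{1/2}\le\Big(\sum_{j\in S}\frac{\mu}{\mu_j}\|u_j\|^2\Big)^{1/2}+\sqrt N\varepsilon.$$

By (8), the weighted norm of the whole vector $\tilde u$ is at most $\Phi+\sqrt N\varepsilon$.

The boost replaces $\tilde u_i$ by $(\mu_i-\lambda)\Delta_i$ and its weight by $\mu/(\mu_i-\lambda)$. This does not increase the weighted norm of $\tilde u$. All weights remain at most 1, so adding back $e$ costs at most another $\sqrt N\varepsilon$.

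**Intermediate profiles.** Let $p_j$ be the largest value of $\|\pi_j(t)-x_j\|$ during the cascade, and let $p=(\sum_jp_j^2)^{1/2}$. By (4), every reading used in an update satisfies $\|g-V_j(x)\|\le3Lp+\zeta$.

With $\nu_j$ taken before the cascade, $x_j=\Pi_{\mathcal X_j}(x_j+\nu_j/\mu_j)$. Since projections are nonexpansive,

$$\mu_j\|\pi_j(t)-x_j\|\le\|u_j\|+3Lp+\zeta.\tag{11}$$

Taking maxima over $t$ and then norms over $j$ gives $\mu p\le\|u\|+\mu p/4+\sqrt N\zeta$. Thus $\mu p\le\frac43(\|u\|+\sqrt N\zeta)$.

For a player who has updated by time $t$, (7) and (11) give

$$\|V_j(\pi(t))-\nu_j(t)\|\le\|b_j\|+\|u_j\|+7Lp+2\zeta.$$

The same bound holds for the other players, by the Lipschitz continuity of $V$. Taking norms over $j$,

$$r^{\tan}(\pi(t))\le\|b\|+\|u\|+\tfrac7{12}\mu p+2\sqrt N\zeta\le\|b\|+2\|u\|+3\sqrt N\zeta.$$

∎

### A.5 Proof of Corollary 4.2

Choose $k_0$ such that $B_{k_0}$ is at least the true drift, and put $R_k=r^{\tan}(\pi(B_kT_k))$. For $k\ge k_0$, Lemma A.1 applies with $B_k$ and $q_k$, and the profile is constant on $[B_kT_{k+1},B_{k+1}T_{k+1}]$.

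Hence (5) holds on $[B_kT_k,B_{k+1}T_{k+1}]$, with $q_k$ in place of $q$ and $A_k=32q_k^2\mu D+G$ in place of $A$. Induction gives $T_kR_k\le T_{k_0}G+2q_kA_kP_k$. For $t$ in this interval we have $k\le\ln t$, so $B_{k+1}$, $q_k$ and $A_k$ are $(\ln t)^{o(1)}$. Moreover, $P_k\le(\ln t)^{1+o(1)}$ and $T_k\ge t/(B_{k+1}q_k)$. The second inequality in (5) and Lemma 2.1 complete the proof. ∎

## B Proof of Theorem 4.4

Call a group *bad* if its average noise has norm greater than $\zeta/3$. The noise terms are martingale differences, so Chebyshev's inequality shows that a group is bad with probability at most $1/16$, conditionally on the past. At least half of the $\ell_k$ groups of a step are therefore bad with probability at most $2^{\ell_k}16^{-\ell_k/2}=2^{-\ell_k}$.

Epoch $k$ has at most $Nq^{k+1}$ readings. By a union bound, with probability at least $1-\delta$, fewer than half of the groups are bad in every step of every epoch. We work on this event.

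Fix a step of player $j$ and a vector $z$, and put $\rho=\max_s\|V_j(\pi(s))-z\|+\zeta/3$, with $s$ as in (4). More than half of the group averages lie within $\rho$ of $z$. The selected ball thus has radius at most $2\rho$ and contains one of these averages. Hence $\|g-z\|\le3\rho$, which is (4).

The turns of the ordered calendar are disjoint, so every epoch is good and (6) applies. For $t\in[Bn_k,Bn_{k+1}]$, we have $P_k=\mathcal O(\ln t)$ and

$$T_k\le t\le Bm_{k+1}T_{k+1}=\mathcal O\big(T_k^5\ln(T_k/\delta)\big).$$

Therefore $1/T_k=\mathcal O((\ln(t/\delta)/t)^{1/5})$, and (6) gives the claim. For $2\le t\le Bn_1=\mathcal O(\ln(2/\delta))$, it follows from $r^{\tan}\le G$. ∎

## C Proof of Theorem 5.1

By (1), $v_i$ is concave in $\pi_i$. Hence

$$\max_{x\in\mathcal X_i}v_i(x,\pi_{-i})-v_i(\pi)\le\max_{x\in\mathcal X_i}\langle V_i(\pi),x-\pi_i\rangle\le\mathrm{GAP}(\pi).$$

Theorem 4.1(a) now gives $\mathrm{DynamicReg}_i(T)\le2GD+\int_2^T\mathcal O(\ln t/t)\,dt=\mathcal O((\ln T)^2)$. ∎
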